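# Push Advertising with Many Campaigns Can Require Almost Linearly Many Cycles

Claude

*Autonomous unpublished manuscript*

Wang, Truong, Zhu and Zhang show that, in their model of mobile push advertising, two sending cycles bring the regret down to $O(t^{1/4}\log t)$ when users and budgets grow with $t$ and the number $m$ of messages is fixed. We show that when the market grows by adding campaigns, even polynomially many cycles can leave linear regret. For every $\delta>0$ there is an $\varepsilon>0$ such that, for all large $m$, on some instance every algorithm with at most $m^{1-\delta}$ cycles loses an $\varepsilon$ fraction of the optimal reward. These instances have unit budgets, arbitrarily small clickthrough probabilities, and at most two relevant campaigns per user. A sparse variant with $n$ users forces regret $\Omega(n)$ on all algorithms with at most $n^{1-\delta}$ cycles.

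The exponent is optimal: for integer capacities and any number of users, there exists an algorithm with $O(m/\varepsilon^4)$ cycles that loses at most an $\varepsilon$ fraction. Our construction uses clickthrough probabilities to express precedence constraints between campaigns. It also shows that the optimal reward is NP-hard to approximate within some constant factor.

## 1. Introduction

A platform that advertises through push notifications can contact its users in any order, but it must wait hours to learn who clicked. Messages therefore go out in a few batches, called *cycles*. The benchmark is an ideal algorithm that sees each response before it contacts the next user.

Wang, Truong, Zhu and Zhang (henceforth Wang et al.) formulated this problem for Alibaba Group. They keep the set of messages fixed, draw user profiles from a density, and let the number of users and the budgets grow in proportion to $t$. In that regime one cycle has regret $O(\sqrt t)$, and their two-cycle Reservation Algorithm has regret $O(t^{1/4}\log t)$.

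It is natural to hope for a stronger principle: that a modest number of cycles, depending only on the accuracy desired, recovers nearly all of the value of feedback on every instance. There is some reason to expect this. Responses are independent, one click uses up only one unit of one budget, and the model contains no precedence constraints. One might therefore expect different campaigns to be manageable in parallel.

We show that this principle is false. Users who are shared between two campaigns create precedence constraints, and these can be arranged to resist parallel processing. A small example shows how one constraint arises.

**Example 1.** Campaigns A and B each pay \$1 for their first click and nothing afterwards. User X clicks A with probability $0.5$, and user Y clicks B with probability $0.5$. Neither clicks the other campaign. User Z clicks A with probability $0.2$ and B with probability $0.3$. Any user can instead receive a default message, whose expected reward is \$0.25 for X and Y and \$0.10 for Z.

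The best plan begins by sending A to X.

- If X clicks, then B is the only campaign left for Z. It is best to try Z before Y, because Y has the better default. The expected total is $1+0.3\times1.25+0.7\times0.5=1.725$.
- If X does not click, then Z can fall back on A, and it is best to try Y first. The expected total is $0.5\times1.2+0.5\times0.3=0.75$.

The plan earns \$1.2375 on average. The best plan that begins with Y or Z earns \$1.225. Thus the presence of Z makes it profitable to resolve A before working on B.

### 1.1. Overview of Constructions and Contributions

We place a user like Z on every arc of a directed graph. Up to a second-order error, every algorithm then pays a penalty for each arc whose endpoints it handles in the wrong order. On an acyclic graph, a sequential algorithm avoids all penalties. An algorithm with few cycles must compress the graph into few layers, and for suitable graphs this violates a constant fraction of the arcs. We obtain four results.

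1. **A constant fraction of the reward can be lost with $m^{1-\delta}$ cycles** (Theorem 3 and Corollary 2). The fraction depends only on $\delta$. The instances have unit capacities and satisfy Assumption 1 of Wang et al. The proof is self-contained, and it covers randomized algorithms with adaptively chosen batches and unlimited computation.

2. **The regret can be linear in the number of users with $n^{1-\delta}$ cycles** (Theorem 4). This version uses graphs of Schnitger (1983). Both regret bounds extend to larger capacities if some users may click with probability one (Proposition 1).

3. **For integer capacities, $O(m/\varepsilon^4)$ cycles always suffice** to earn a $1-\varepsilon$ fraction of the optimum (Theorem 5). This is an existence result. It shows that the exponent in the lower bound cannot be improved, however many users there are.

4. **The optimal reward has no polynomial-time approximation scheme unless P = NP** (Theorem 6).

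The number of messages grows in our lower bounds, and we do not impose the density assumption of Wang et al. Our results are therefore consistent with their theorem, and limit how far it can be extended. The constant fractions that we obtain are very small and have not been optimized. They establish growth rates and are not estimates of losses in practice.

## 2. Literature Review

Several streams of work find that little feedback is enough. In network revenue management with a fixed number of resources, Reiman and Wang (2008) obtain regret $o(\sqrt t)$ by re-solving once. Bumpensanti and Wang (2020) obtain bounded regret with $O(\log\log t)$ re-solves. For top-$k$ selection with independent labels, Zhang et al. (2027) show that exact optimality can require linearly many batches, although a single batch already has sublinear loss. For stochastic matching with a constant edge probability, Blum et al. (2020) obtain a $1-\varepsilon$ fraction of the optimum in a number of rounds that is independent of the graph. Their queries do not commit a vertex, whereas a push message uses up its recipient.

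Push advertising is a case of stochastic submodular maximization under a matroid constraint. One cycle therefore earns a $1-1/e$ fraction of the optimum (Asadpour and Nazerzadeh 2016), and the question is how many cycles close the remaining gap. Esfandiari, Karbasi and Mirrokni (2021) give polylogarithmic upper bounds and logarithmic lower bounds on the rounds needed for constant-factor adaptive submodular maximization. Agarwal, Assadi and Khanna (2019) and Ghuge, Gupta and Nagarajan (2024) study rounds in covering problems. We know of no earlier result showing that a constant fraction of the reward in a matching problem with independent responses can depend on polynomially many rounds.

Clickthroughs were modeled as stochastic rewards in online matching by Mehta and Panigrahi (2012). When arrivals are exogenous, hardness of approximating the best online matching policy was proved by Papadimitriou et al. (2021) for a given order and by Teng and Yang (2026) for i.i.d. arrivals. Ahmadnejadsaein and El Housni (2025) prove APX-hardness for an adaptive two-sided assortment problem. In our reduction, the hard decision is the order of contact itself.

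Graphs whose depth is expensive to reduce go back to Erdős, Graham and Szemerédi (1975), Valiant (1977) and Schnitger (1983). Multiscale graphs that admit no good coarse ordering were used for the maximum acyclic subgraph problem by Charikar, Makarychev and Makarychev (2007) and Guruswami et al. (2011). Our Lemma 3 is a variant of those constructions. What is new is the embedding of such graphs into an allocation problem that has no ordering constraints. We analyze it by summing one-step losses against an approximate value function, a standard method used, for example, by Vera, Banerjee and Gurvich (2021).

## 3. Model Formulation

We use the model of Wang et al., with $n$ users and $m$ messages.

**Clickthrough probabilities.** User $i$ clicks message $j$, if it is sent, with known probability $p_{ij}$. Responses are independent.

**User fatigue.** Each user receives at most one message.

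**Reward and budget.** A message $j$ that receives $z$ clicks earns $r_j\min(z,c_j)$. Messages $2,\dots,m$ are called *campaigns*, and their capacities $c_j$ are positive integers.

**Special message 1.** Message 1 is a default recommendation with $c_1=\infty$. All instances that we construct satisfy the following condition from Wang et al.

**Assumption 1.** *For all $i$ and $j$, we have $p_{i1}\ge p_{ij}$ and $r_j\ge r_1$.*

**Number of cycles.** In each cycle an algorithm chooses some uncontacted users and a message for each, and then observes their responses. Its choices may be random and may depend on all earlier cycles. A *$K$-cycle algorithm* uses at most $K$ cycles on every sample path.

## 4. Performance Measure

Let $V^\Pi$ be the expected reward of an algorithm $\Pi$. Let $V^{OPT}$ be the maximum over algorithms with any number of cycles. The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$.

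Define $K(m,\varepsilon)$ as the least $K$ such that every instance with $m$ messages has a $K$-cycle algorithm with $V^\Pi\ge(1-\varepsilon)V^{OPT}$.

Our lower bounds hold even if each click beyond a campaign's capacity earns $r_1$ rather than zero. We write $\widehat V^\Pi\ge V^\Pi$ for the expected reward under this more generous accounting.

## 5. Instances Built from Directed Graphs

Let $G$ be a directed graph with $M$ vertices and arc set $E$. Parallel arcs are allowed and loops are not. Suppose that each vertex meets at most $D$ arcs, so that $|E|\le DM/2$. Choose an integer $N\ge1$ and a number $\lambda\in(0,1/12]$, and put

$$q=\frac1{2N},\qquad \eta=\frac\lambda D .$$

The instance $\mathcal I(G,N,\lambda)$ has $r_1=1/4$. For each vertex $v$ it has a campaign, also called $v$, with reward 1 and capacity 1. There are two kinds of users.

- Each vertex $v$ has $N$ *loyal users*. They click campaign $v$ with probability $q$ and message 1 with probability $2q$.
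- Each arc $(u,v)$ has one *link user*. This user clicks campaign $u$ with probability $2\eta$, campaign $v$ with probability $3\eta$, and message 1 with probability $4\eta$.

All other probabilities are zero, and Assumption 1 holds. Sending message 1 to everyone earns $B=M/4+\eta|E|$. Giving each user the best message and ignoring capacities shows that

$$V^{OPT}\le M/2+3\eta|E|\le M. \tag{1}$$

A campaign is *open* until it is clicked and *closed* afterwards. We call an algorithm *orderly* if it behaves as follows.

1. It proceeds in *steps*. In each step it sends an open campaign to one uncontacted user who has a positive probability of clicking it, and observes the response.
2. It may stop taking steps only when no open campaign has an uncontacted loyal user.
3. It then sends message 1 to all remaining users.

The next lemma converts a limit on cycles into a restriction on the order of steps.

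**Lemma 1.** *Fix a linear order on the vertices. For every $K$-cycle algorithm $\Pi$ there is an orderly algorithm $\Pi'$ with $V^{\Pi'}\ge\widehat V^\Pi$ and the following property. The steps of $\Pi'$ split into $K+1$ consecutive phases, and within each phase loyal users are contacted in nonincreasing order of their vertices.*

In particular, OPT can be taken to be orderly.

## 6. Overview of Analysis

We compare all algorithms with one explicit upper bound $U$. At any point in the run of an orderly algorithm, let $k_v$ be the number of uncontacted loyal users of $v$, and put

$$y_v=\mathbf 1(v\text{ is open}),\qquad x_v=y_v(1-q)^{k_v}.$$

Thus $x_v$ is the probability that $v$ would remain open if it were sent to all of its remaining loyal users. Call an arc *pending* if its link user has not been contacted. Define

$$\phi_{uv}=2x_v+x_u(1-x_v)+\tfrac12(1-x_u)(y_v-x_v),$$

$$\Phi=\frac12\sum_v(y_v-x_v)+\eta\sum_{(u,v)\text{ pending}}\phi_{uv}.$$

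The first term of $\Phi$ is what the loyal users can still earn above their default rewards. The second credits each link user with what it could add if there were no other link users. Note that $\Phi\ge0$.

Let $\Phi_s$ be the value of $\Phi$ just before step $s$, and let $\Phi_{\rm end}$ be its value after the last step. Set $U=B+\Phi_1$. If step $s$ sends campaign $j$ to user $i$, define its *gain* and its *loss* by

$$g_s=p_{ij}-p_{i1}/4,\qquad \ell_s=\Phi_s-\mathbf E_s[\Phi_{s+1}]-g_s,$$

where $\mathbf E_s$ averages over that user's response. An orderly algorithm earns $B+\mathbf E\sum_sg_s$. Since there are at most $n$ steps, telescoping gives

$$U-V^\Pi=\mathbf E\Big[\sum_s\ell_s+\Phi_{\rm end}\Big]. \tag{2}$$

**Lemma 2.** *The loss of a step is as follows.*

*(a) If campaign $v$ is sent to a loyal user, then*
$$\ell_s=\frac{\eta q}2\sum_{(u,v)\text{ pending}}(1-x_u),$$
*where the sum runs over pending arcs with head $v$.*

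*(b) If campaign $v$ is sent to the link user of $(u,v)$, then*
$$\ell_s=\tfrac12\eta\,x_u(1-x_v)+\theta_s .$$

*(c) If campaign $u$ is sent to the link user of $(u,v)$, then*
$$\ell_s=\eta\big[x_v(2-x_u)+\tfrac12(1-x_u)(y_v-x_v)\big]+\theta_s .$$

*In (b) and (c), the remainder satisfies $0\le\theta_s\le6\eta\lambda$.*

All of these terms are nonnegative, so $V^{OPT}\le U$. The remainders measure interference between link users. On every sample path they total at most $6\eta\lambda|E|\le3\lambda^2M$.

We now write the regret as a difference of two gaps:

$$V^{OPT}-V^\Pi=-(U-V^{OPT})+(U-V^\Pi).$$

The first gap, $U-V^{OPT}$, is $O(\lambda^2M)$ on acyclic graphs. The second gap, $U-V^\Pi$, is $\Omega(\lambda M)$ on suitable graphs when $\Pi$ has few cycles. A small constant $\lambda$ then yields linear regret.

## 7. Bound on the First Gap

Fix an order $\prec$ on the vertices. Call an arc $(u,v)$ *forward* if $u\prec v$, and *backward* otherwise. To *settle* an arc $(u,v)$, send its link user campaign $v$ if $v$ is open. Otherwise send campaign $u$ if $u$ is open. If both are closed, do nothing.

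**Sweep Algorithm:**

1. Settle the backward arcs one at a time.
2. For each vertex $v$, in the order $\prec$, do the following.
   - (i) While $v$ is open, send it to the link users of pending arcs $(u,v)$ for which $u$ is closed.
   - (ii) While $v$ is open, send it to its loyal users.
   - (iii) Settle the pending arcs with head $v$, one at a time.
3. Send message 1 to all remaining users.

Let $F(G)$ be the least number of backward arcs over all orders. Equivalently, it is the least number of arcs whose deletion makes $G$ acyclic.

**Theorem 1.** *On $\mathcal I(G,N,\lambda)$, we have $U-V^{OPT}\le\eta F(G)/8+3\lambda^2M$.*

The reason is that, when the sweep reaches $v$, every earlier vertex has $x_u\in\{0,1\}$. Each forward arc into $v$ can then be handled at a moment when its term in Lemma 2 vanishes.

## 8. Bound on the Second Gap

We draw all responses to campaigns in advance and independently. Let $\xi_{v,i}$ be the response of the $i$-th loyal user to receive $v$. For an endpoint $v$ of an arc $e$, let $\zeta_{e,v}$ be the response of the link user of $e$ if it receives $v$. Put $h=\lceil N/2\rceil$ and

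$$S=\{v:\ \xi_{v,i}=0\text{ for all }i<h,\text{ and }\zeta_{e,v}=0\text{ for all arcs }e\text{ at }v\}.$$

The random set $S$ does not depend on the algorithm. Vertices belong to it independently, and

$$P(v\notin S)\le(h-1)q+3\lambda\le\tfrac12. \tag{3}$$

If $v\in S$, then $v$ cannot close before it is sent to its $h$-th loyal user. Every orderly algorithm therefore takes that step, at a time that we denote by $\tau_v$. Call an arc $(u,v)$ *reversed* if $u,v\in S$ and $\tau_v<\tau_u$.

**Theorem 2.** *Every orderly algorithm $\Pi$ satisfies*
$$U-V^\Pi\ge\frac\eta{40}\,\mathbf E[\text{number of reversed arcs}].$$
*If $N=1$, the constant $1/40$ can be replaced by $1/8$.*

An algorithm that works on $v$ while $u$ is unresolved must either contact their link user early or keep that user waiting. Lemma 2 charges it in both cases.

For a set $T$ of vertices, define

$$b_L(T)=\min_{f:T\to\{1,\dots,L\}}\big|\{(u,v)\in E:\ u,v\in T,\ f(u)\ge f(v)\}\big|,$$

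counting parallel arcs separately.

**Corollary 1.** *If $G$ is acyclic, then every $K$-cycle algorithm $\Pi$ for $\mathcal I(G,N,\lambda)$ satisfies*
$$V^{OPT}-\widehat V^\Pi\ge\frac\lambda{40D}\,\mathbf E[b_{K+1}(S)]-3\lambda^2M. \tag{4}$$

*Proof.* Order the vertices so that all arcs are forward, and take $\Pi'$ from Lemma 1. For $v\in S$, let $f(v)$ be the phase that contains $\tau_v$. An arc $(u,v)$ inside $S$ with $f(u)>f(v)$ is reversed. So is one with $f(u)=f(v)$, because within a phase the loyal users of $v$ precede those of $u$. Hence at least $b_{K+1}(S)$ arcs are reversed. Now apply Theorem 2 to $\Pi'$, and Theorem 1 with $F(G)=0$. $\square$

## 9. Regret of Algorithms with Few Cycles

### 9.1. A multiscale graph

Let $G_d$ have vertex set $\{0,1\}^d$, so that $M=2^d$. Whenever $u$ and $v$ first differ in position $i$, with $u_i=0$ and $v_i=1$, include $2^i$ parallel arcs from $u$ to $v$. All arcs respect the lexicographic order, so $G_d$ is acyclic. Each vertex meets $D=\sum_{i=1}^d2^{d-i}2^i=dM$ arcs.

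Write $A(d,k)=\sum_{i<k}\binom di$.

**Lemma 3.** *In $G_d$, for every vertex set $T$ and all integers $L\ge1$ and $1\le k\le d$,*
$$b_L(T)\ge\frac{k^2}d\Big[\big(|T|-L\,A(d,k)\big)^+\Big]^2.$$

**Theorem 3.** *Let $M=2^d$, $1\le k\le d$ and $\bar p>0$. There is an instance with $M$ campaigns of unit capacity that satisfies Assumption 1, has $V^{OPT}\le M$, has all probabilities at most $\bar p$, and lets each user click at most two campaigns, on which*
$$V^{OPT}-V^\Pi\ \ge\ 2\cdot10^{-7}\,(k/d)^4\,M$$
*for every $K$-cycle algorithm $\Pi$ with $(K+1)\,A(d,k)\le M/4$.*

Taking $k$ proportional to $d$ gives our main conclusion. Taking $k=1$ gives a bound for linearly many cycles.

**Corollary 2.** *Fix $\delta\in(0,1)$ and $\bar p>0$. For all sufficiently large $m$, there are instances with $m$ messages, with unit capacities and the other restrictions of Theorem 3, as follows.*

*(a) On one of them, every algorithm with at most $m^{1-\delta}$ cycles has regret at least $\varepsilon m/2$ and earns at most $(1-\varepsilon)V^{OPT}$. Here $\varepsilon=\Omega\big(\delta^4/\log^4(2/\delta)\big)$ depends only on $\delta$.*

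*(b) On another, every algorithm with at most $m/8-1$ cycles has regret $\Omega(m/\log^4m)$.*

These bounds are not caused by ties or identical profiles. A given instance has finitely many deterministic algorithms, and the value of each is continuous in the probabilities. The bounds therefore survive, with slightly smaller constants, a sufficiently small perturbation that makes all profiles distinct.

### 9.2. Regret linear in the number of users

The graph $G_d$ produces many more users than campaigns. To make the two numbers proportional, we use the following theorem of Schnitger (1983).

> For every $\delta\in(0,1)$ there are constants $\alpha>0$ and $D_0$, and acyclic graphs of maximum degree at most $D_0$ with arbitrarily large numbers $M_0$ of vertices, in which deleting at most $\alpha M_0$ arcs always leaves a directed path with more than $M_0^{1-\delta}$ vertices.

**Theorem 4.** *Fix $\delta\in(0,1)$ and $\bar p>0$. There are a constant $\varepsilon>0$ and instances with arbitrarily large $n$ on which every algorithm with at most $n^{1-\delta}$ cycles has regret at least $\varepsilon n$. The instances satisfy Assumption 1, and have $\Theta(n)$ campaigns of unit capacity and all probabilities at most $\bar p$. Each user can click at most two campaigns, and each campaign can be clicked by a bounded number of users.*

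### 9.3. Larger budgets

**Proposition 1.** *Let $G$ be acyclic. In $\mathcal I(G,N,\lambda)$, raise the capacity of each campaign $v$ to an arbitrary positive integer $c_v$. Add $c_v-1$ users who click $v$ and message 1 with probability one, and click nothing else. On the new instance, the regret of every $K$-cycle algorithm is at least the right side of (4).*

Thus, if we drop the bound $\bar p$, the additive regret bounds of Corollary 2 hold for every choice of capacities. The linear regret of Theorem 4 holds for every fixed common capacity $c$, with $\varepsilon$ depending on $c$.

## 10. An Upper Bound on the Number of Cycles

OPT may use $n$ cycles, and $n$ can be arbitrarily large compared with $m$. The next theorem shows that the number of cycles needed is controlled by $m$.

**Theorem 5.** *Let $0<\varepsilon\le1/5$. Every instance of the model in Section 3 has an algorithm $\Pi$ with at most $3m/\varepsilon^4$ cycles and $V^\Pi\ge(1-4\varepsilon)V^{OPT}$. Assumption 1 is not needed.*

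The algorithm simulates OPT and collects the messages that OPT requests in a queue. For a campaign with a large budget, invented responses are accurate enough. For a campaign with a small budget, the simulation is shown the real clicks with a short lag. The lag lets it run ahead until some campaign has accumulated about $\varepsilon$ expected clicks in the queue.

Corollary 2 and Theorem 5 together determine the growth exponent:

$$\lim_{\varepsilon\downarrow0}\ \liminf_{m\to\infty}\frac{\log K(m,\varepsilon)}{\log m}=\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\frac{\log K(m,\varepsilon)}{\log m}=1 .$$

We do not know whether $K(m,\varepsilon)=o(m)$ for every fixed $\varepsilon>0$.

## 11. Hardness of Approximating OPT

The algorithm in Theorem 5 needs access to OPT. Applying our construction to graphs with directed cycles shows that even the value of OPT is hard to approximate.

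**Theorem 6.** *There is an $\varepsilon>0$ such that approximating $V^{OPT}$ within a factor $1\pm\varepsilon$ is NP-hard. This holds under Assumption 1, with unit capacities and rewards for all campaigns, when each user can click at most two campaigns and each campaign can be clicked by at most five users.*

## References

Agarwal, A., S. Assadi, S. Khanna. 2019. Stochastic submodular cover with limited adaptivity. *Proceedings of SODA*.

Ahmadnejadsaein, M., O. El Housni. 2025. Adaptive two-sided assortment optimization: Revenue maximization. arXiv:2507.04156.

Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** 123–134.

Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. *Management Science* **62**(8) 2374–2391.

Blum, A., J. Dickerson, N. Haghtalab, A. Procaccia, T. Sandholm, A. Sharma. 2020. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. *Operations Research* **68**(1) 16–34.

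Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7) 2993–3009.

Charikar, M., K. Makarychev, Y. Makarychev. 2007. On the advantage over random for maximum acyclic subgraph. *Proceedings of FOCS*.

Erdős, P., R. Graham, E. Szemerédi. 1975. On sparse graphs with dense long paths. *Computers and Mathematics with Applications* **1** 365–369.

Esfandiari, H., A. Karbasi, V. Mirrokni. 2021. Adaptivity in adaptive submodularity. *Proceedings of COLT*. arXiv:1911.03620.

Ghuge, R., A. Gupta, V. Nagarajan. 2024. The power of adaptivity for stochastic submodular cover. *Operations Research* **72**(3) 1156–1176.

Guruswami, V., J. Håstad, R. Manokaran, P. Raghavendra, M. Charikar. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing* **40**(3) 878–914.

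Karp, R. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Mehta, A., D. Panigrahi. 2012. Online matching with stochastic rewards. *Proceedings of FOCS*.

Papadimitriou, C., T. Pollner, A. Saberi, D. Wajc. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Proceedings of EC*. arXiv:2102.10261.

Reiman, M., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* **33**(2) 257–282.

Schnitger, G. 1983. On depth-reduction and grates. *Proceedings of FOCS*, 323–328.

Teng, Y., Z. Yang. 2026. Computational hardness of online stochastic matching. arXiv:2611.23157.

Valiant, L. 1977. Graph-theoretic arguments in low-level complexity. *Proceedings of MFCS*, 162–176.

Vera, A., S. Banerjee, I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research* **69**(3) 821–840.

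Wang, X., V.-A. Truong, S. Zhu, Q. Zhang. Dynamic optimization of mobile push advertising campaigns. Manuscript.

Zhang, X., J. Li, Y. Li, Y. Liu, Z. Ma, T. Huo, S. Song. 2027. The price of batching in top-$k$ selection. arXiv:2612.48209.

## 12. Appendix

**Proof of Lemma 1.**

The algorithm $\Pi'$ simulates $\Pi$. When $\Pi$ announces a batch, $\Pi'$ goes through it one user at a time. It takes the link users first, and then the loyal users in nonincreasing order of their vertices. This is one phase.

If the requested message is an open campaign that the user might click, $\Pi'$ sends it and records the response. Otherwise $\Pi'$ leaves the user uncontacted and records a privately drawn response with the correct probability. At the end of the phase it passes the recorded responses to $\Pi$.

In phase $K+1$, it goes through the vertices in decreasing order and sends each campaign, while that campaign is open, to its uncontacted loyal users. Finally it sends message 1 to everyone left. Thus $\Pi'$ is orderly.

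The simulated run has the law of a run of $\Pi$. Throughout the first $K$ phases, the same campaigns are open in the simulated and real runs. A request that $\Pi'$ declines is for message 1, for a closed campaign, or for a campaign with click probability zero. By Assumption 1, such a request contributes at most $p_{i1}/4$ in conditional expectation to $\widehat V^\Pi$. A request that is carried out contributes $p_{i1}/4+g_s$. Hence

$$\widehat V^\Pi\le B+\mathbf E\sum_{s\text{ in phases }1,\dots,K}g_s\le V^{\Pi'},$$

because every step in the last phase has gain $q/2>0$. $\square$

**Proof of Lemma 2.**

(a) The gain is $q/2$. With probability $q$, both $x_v$ and $y_v$ become zero. Otherwise $x_v$ is divided by $1-q$ and $y_v$ is unchanged. Thus $x_v$ keeps its mean, and $y_v$ falls by $q$ in expectation.

The first term of $\Phi$ therefore falls by $q/2$ in expectation, which cancels the gain. Each $\phi_{vw}$ is affine in $x_v$ and does not involve $y_v$, so it keeps its mean. Each $\phi_{uv}$ is affine in $(x_v,y_v)$, and its coefficient on $y_v$ is $(1-x_u)/2$. This proves (a).

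For (b) and (c), view $\phi_{uv}$ as a function of $(x_u,x_v,y_v)\in[0,1]^3$. Its three partial derivatives are

$$1-\frac{x_v+y_v}2,\qquad\frac{3-x_u}2,\qquad\frac{1-x_u}2 .$$

All are nonnegative. The function equals 0 at $(0,0,0)$ and 2 at $(1,1,1)$. Closing a campaign therefore lowers each of the at most $D$ incident values $\phi$ by an amount in $[0,2]$.

Let $\theta_s$ be the expected decrease in the terms of $\Phi$ that belong to the *other* pending arcs. The link user clicks with probability at most $3\eta$, so

$$0\le\theta_s\le3\eta\cdot2\eta D=6\eta\lambda .$$

(b) Here $y_v=1$ and the gain is $2\eta$. The term $\eta\phi_{uv}$ leaves $\Phi$. With probability $3\eta$, the first term of $\Phi$ falls by $(1-x_v)/2$. Since $\phi_{uv}=2x_v+\frac12(1-x_v)(1+x_u)$,

$$\ell_s-\theta_s=\eta\big[\phi_{uv}+\tfrac32(1-x_v)-2\big]=\tfrac12\eta\,x_u(1-x_v).$$

(c) Here $y_u=1$ and the gain is $\eta$. With probability $2\eta$, the first term of $\Phi$ falls by $(1-x_u)/2$. Hence

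$$\ell_s-\theta_s=\eta\big[\phi_{uv}+(1-x_u)-1\big]=\eta(\phi_{uv}-x_u),$$

which is the stated expression. $\square$

**Proof of Theorem 1.**

Run the Sweep Algorithm with an order that has $F(G)$ backward arcs. The algorithm is orderly. At the end, every open campaign has been sent to all of its loyal users, so $x_v=y_v$ for all $v$. Every arc that is still pending has two closed endpoints. Hence $\Phi_{\rm end}=0$.

The remainders $\theta_s$ total at most $3\lambda^2M$. We bound the other terms of Lemma 2.

Whenever settling an arc $(u,v)$ sends campaign $u$, the head $v$ is closed. Then $x_v=y_v=0$, and the term in (c) vanishes.

During Step 1, every open campaign has the same value $x=(1-q)^N$. The term in (b) is therefore at most $\eta x(1-x)/2\le\eta/8$ for each backward arc.

In Step 2(i) we have $x_u=0$. If campaign $v$ is sent in Step 2(iii), we have $x_v=1$. The term in (b) vanishes in both cases.

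Finally, consider a loyal user contacted in Step 2(ii). Campaign $v$ has been open so far. The link users of all backward arcs into $v$ have therefore been contacted, and so have those of all arcs into $v$ with a closed tail. Any pending arc $(u,v)$ thus has $u\prec v$ and $u$ open. The sweep has passed $u$, so $k_u=0$ and $x_u=1$. The sum in (a) vanishes.

Equation (2) now gives $U-V^{\rm Sweep}\le\eta F(G)/8+3\lambda^2M$. $\square$

**Proof of Theorem 2.**

Discard $\Phi_{\rm end}$ and the remainders in (2), since they are nonnegative. Every other term in Lemma 2 is nonnegative and belongs to a single arc. It suffices to bound the total charged to a reversed arc $(u,v)$ on each sample path.

Let $\omega=(1-q)^{N-h+1}$. Just before each step $s\le\tau_v$, both $u$ and $v$ are open, and each has at least $N-h+1$ uncontacted loyal users. Also $(1-q)^N\ge1-Nq=1/2$. At those times, therefore,

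$$\tfrac12\le x_u,\,x_v\le\omega .$$

Suppose that the link user is contacted before step $\tau_v$. The charge is at least $\eta(1-\omega)/4$ in case (b), and at least $\eta x_v\ge\eta/2$ in case (c).

Otherwise the arc is pending when each of the first $h$ loyal users of $v$ is contacted. By (a), the charge is at least $\eta hq(1-\omega)/2$.

Since $1/4\le hq\le1/2$, the charge is at least $\eta hq(1-\omega)/2$ in all cases. Because $N-h+1>N/2$, we have $\omega\le e^{-1/4}<4/5$, so the charge is at least $\eta/40$. When $N=1$ we have $hq=\omega=1/2$, and the charge is at least $\eta/8$. $\square$

**Proof of Lemma 3.**

Fix a labeling $f:T\to\{1,\dots,L\}$. Let $w$ range over binary strings of length $|w|<d$. For $a\in\{0,1\}$, let $n^a_{w,l}$ count the vertices of $T$ that have label $l$ and begin with $wa$. Put

$$o_{w,l}=\min(n^0_{w,l},n^1_{w,l}),\qquad o_w=\sum_lo_{w,l}.$$

The number of pairs $u,v\in T$ that begin with $w0$ and $w1$, respectively, and have $f(u)\ge f(v)$ is

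$$\sum_{l\ge l'}n^0_{w,l}\,n^1_{w,l'}\ \ge\ \sum_{l\ge l'}o_{w,l}\,o_{w,l'}\ \ge\ \tfrac12o_w^2 .$$

Each such pair carries $2^{|w|+1}$ arcs. Since $\sum_w2^{-|w|}=d$, the Cauchy–Schwarz inequality shows that the number of arcs inside $T$ with $f(u)\ge f(v)$ is at least

$$\sum_w2^{|w|}o_w^2\ \ge\ \frac1d\Big(\sum_wo_w\Big)^2. \tag{5}$$

For each pair $(w,l)$, call a bit $a$ the *minority bit* if it minimizes $n^a_{w,l}$, breaking ties in favor of 1. For $v\in T$, define $\sigma(v)\in\{0,1\}^d$ by setting $\sigma(v)_i=1$ exactly when $v_i$ is the minority bit for $(v_1\cdots v_{i-1},f(v))$. The total number of ones in all the strings $\sigma(v)$ is $\sum_wo_w$.

The pair $(f(v),\sigma(v))$ determines $v$, one bit at a time. Hence at most $L\,A(d,k)$ vertices have fewer than $k$ ones in $\sigma(v)$. It follows that

$$\sum_wo_w\ge k\big(|T|-L\,A(d,k)\big)^+ .$$

Substituting into (5) proves the lemma. $\square$

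**Proof of Theorem 3.**

Put $\beta=k/d$ and $\lambda=\beta^2/3840$, and choose $N\ge1/\bar p$. Replace every arc of $G_d$ by $R$ parallel copies, so that $D=RdM$. Take $R$ large enough that $4\lambda/D\le\bar p$. The resulting instance has all the stated properties, by its construction and (1).

By (3), $\mathbf E|S|\ge M/2$. Replication multiplies $b_L$ by $R$. Lemma 3 and Jensen's inequality give

$$\mathbf E[b_{K+1}(S)]\ge\frac{Rk^2}d\,\mathbf E\Big[\big((|S|-M/4)^+\big)^2\Big]\ge\frac{Rk^2M^2}{16d}=\frac{\beta^2DM}{16}.$$

By (4), the regret is at least

$$\Big(\frac{\lambda\beta^2}{640}-3\lambda^2\Big)M=\frac{\beta^4M}{4{,}915{,}200}\ge2\cdot10^{-7}\beta^4M.\qquad\square$$

**Proof of Corollary 2.**

Let $M=2^d$ be the largest power of two that is at most $m-1$. Then $m\le2M$. Use Theorem 3, and add campaigns that nobody clicks to reach $m$ messages.

For (a), let $H$ be the binary entropy function, and choose $\beta\in(0,1/2)$ with $H(\beta)=\delta/2$. Then $\beta=\Omega(\delta/\log(2/\delta))$. With $k=\lceil\beta d\rceil$, the standard binomial estimate gives $A(d,k)\le2^{H(\beta)d}=M^{\delta/2}$. If $K\le m^{1-\delta}$ and $m$ is large, then

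$$(K+1)A(d,k)\le4M^{1-\delta/2}\le M/4 .$$

The regret is thus at least $\varepsilon M$, where $\varepsilon=2\cdot10^{-7}\beta^4$. Both claims follow, since $M\ge m/2$ and $M\ge V^{OPT}$.

For (b), take $k=1$, for which $A(d,1)=1$. $\square$

**Proof of Theorem 4.**

Take a graph $G_0$ from Schnitger's theorem with parameter $\delta/2$. Choose an integer $R$ with $D_02^{-R}\le\alpha/2$. Form $G$ by replacing each vertex with a group of $R$ vertices, and each arc with all $R^2$ arcs from the first group to the second. Then $G$ is acyclic, $M=RM_0$, and we may take $D=RD_0$.

Set $N=\lceil1/\bar p\rceil$. The number of users is $n=NM+|E|=\Theta(M_0)$. For large $M_0$, the condition $K\le n^{1-\delta}$ therefore implies $K+1\le M_0^{1-\delta/2}$.

Fix $S$ and a labeling $f$ that attains $b_{K+1}(S)$. From each group that meets $S$, select one representative in $S$. Delete two kinds of arcs from $G_0$:

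- arcs incident to a vertex whose group misses $S$;
- arcs along which the labels of the representatives do not strictly increase.

There are at most $b_{K+1}(S)$ arcs of the second kind. By (3) and independence, the expected number of the first kind is at most $M_0D_02^{-R}\le\alpha M_0/2$.

Every remaining path has at most $K+1$ vertices, so more than $\alpha M_0$ arcs were deleted. Hence $\mathbf E[b_{K+1}(S)]\ge\alpha M_0/2$. By (4), the regret is at least

$$\Big(\frac{\lambda\alpha}{80RD_0}-3R\lambda^2\Big)M_0 .$$

Choose a constant $\lambda\le1/12$ small enough that the coefficient is positive and $4\eta\le\bar p$. The regret is then $\Omega(n)$. Each campaign can be clicked by at most $N+D$ users. $\square$

**Proof of Proposition 1.**

Let $C=\sum_v(c_v-1)$. An algorithm can send every added user its campaign and then run the old optimum. The optimal reward therefore rises by at least $C$.

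The responses of the added users are deterministic. A $K$-cycle algorithm for the new instance thus induces a $K$-cycle algorithm $\Pi$ for the old one. Suppose that, on some sample path, the original users click $v$ a total of $z$ times, and $a$ of the users added for $v$ do not receive $v$. The reward from campaign $v$, plus the default rewards of those $a$ users, is at most

$$c_v-1+\min(1,z-a)+\frac a4\ \le\ c_v-1+\min(1,z)+\frac{(z-1)^+}4 .$$

The inequality holds because the left side is maximized over $a\ge0$ at $a=(z-1)^+$. Summing over $v$, and adding the default rewards of the original users, bounds the expected reward by $C+\widehat V^\Pi$. Corollary 1 completes the proof. $\square$

**Proof of Theorem 5.**

*A reference algorithm.* We may assume that OPT contacts one user at a time and never sends a message whose capacity is exhausted. Call $p_{ij}$ the *mass* of sending $j$ to $i$. Under any algorithm, the expected total mass of a message equals its expected number of clicks.

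Let $\Pi_0$ follow OPT with one change. Once the mass already sent for a campaign $j$ exceeds $c_j/\varepsilon$, it omits further sends of $j$ and gives OPT privately drawn responses for them. Let $\mu_j$ be the total mass that OPT requests for $j$. The expected number of clicks lost on $j$ is at most

$$c_jP(\mu_j>c_j/\varepsilon)\le\varepsilon\,\mathbf E\mu_j .$$

Thus $V^{\Pi_0}\ge(1-\varepsilon)V^{OPT}$. On every path, $\Pi_0$ obtains at most $c_j$ clicks on $j$ and sends mass at most $c_j/\varepsilon+1$ for it.

*The batched algorithm.* The algorithm $\Pi$ runs $\Pi_0$ on *virtual* responses and appends each requested send to a queue. To *flush* is to send the whole queue as one cycle. Call message $j$ *large* if $c_j\ge2/\varepsilon^2$, and *small* otherwise. After a request for $j$ with probability $p$ is queued, its virtual response is determined as follows.

1. If $j$ is large, use a private Bernoulli$(p)$ variable.
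2. If $j$ is small and $p>\varepsilon$, flush and use the real response.
3. If $j$ is small and $p\le\varepsilon$, call the request *light* and use the construction below.

When $\Pi_0$ terminates, flush once more.

Put $a=-\ln(1-\varepsilon)$. The light requests for $j$ are assigned consecutive intervals $I\subset(0,\infty)$, starting from 0, with lengths $|I|=-\ln(1-p)$. The algorithm gradually constructs a rate-one Poisson process $P_j$ on $(-a,\infty)$. At the outset it samples $P_j$ on $(-a,0]$. After a flush, it samples $P_j$ on the interval of each light request just sent. The interval is left empty if the user did not click, and is conditioned to be nonempty if the user clicked.

If the queued light requests for $j$, including the current one, have total length greater than $a$, the algorithm flushes. In either case $P_j$ is now known on the shifted interval $I-a$. The virtual response is $\mathbf 1(P_j(I-a)\ge1)$.

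The intervals in a batch are fixed before their real responses are drawn, and $1-e^{-|I|}=p$. The construction therefore has the same law as one in which independent Poisson processes $P_j$ are drawn in advance, and each light request has real response $\mathbf 1(P_j(I)\ge1)$. Successive virtual responses for $j$ read consecutive disjoint intervals of $P_j$. Each is therefore Bernoulli$(p)$ given the virtual past, and the virtual run has the law of a run of $\Pi_0$.

*Number of cycles.* When a small message $j$ triggers a flush, its queued mass exceeds $\varepsilon$. For light requests this follows from $1-\sum p\le\prod(1-p)<1-\varepsilon$. Hence $j$ triggers at most $(c_j/\varepsilon+1)/\varepsilon\le3/\varepsilon^4$ flushes. Message 1 is large, so there are at most $3(m-1)/\varepsilon^4+1\le3m/\varepsilon^4$ cycles.

*Reward.* Fix a message $j$. Let $Z$ and $Z'$ be its numbers of real and virtual clicks. Both have mean $z$, the expected mass requested, and $Z'\le c_j$. We claim that

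$$\mathbf E(Z-c_j)^+\le3\varepsilon z. \tag{6}$$

This is trivial for message 1.

If $j$ is a large campaign, then $Z-Z'$ is a sum of martingale differences with conditional variances $2p(1-p)$. So $\mathbf E(Z-Z')^2\le2z$. The Cauchy–Schwarz and Markov inequalities give

$$\mathbf E(Z-c_j)^+\le\mathbf E\big[|Z-Z'|\,\mathbf 1(Z>c_j)\big]\le\sqrt{2z\cdot z/c_j}\le\varepsilon z .$$

If $j$ is small, let $\Lambda$ be the total length of its light requests, and put

$$W=\sum_I\big(P_j(I-a)-1\big)^+,\qquad Y=P_j\big(\,((\Lambda-a)^+,\Lambda]\,\big).$$

Real light clicks number at most $P_j((0,\Lambda])$, which is at most $P_j((-a,\Lambda-a])+Y$. The first of these two terms equals the number of virtual light clicks plus $W$. Real and virtual responses agree on the other requests for $j$. Hence $Z\le Z'+W+Y$. Since $Z'\le c_j$ and both are integers,

$$(Z-c_j)^+\le W+Y\,\mathbf 1(Z'=c_j)+(Y-1)^+ .$$

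For a light request, $|I|\le p+p^2$. It follows that

$$\mathbf EW=\mathbf E\sum_I(|I|-p)\le\varepsilon z,\qquad\mathbf E\Lambda\le1.2z,\qquad a\le1.2\varepsilon .$$

The virtual run has finitely many possible histories, and reads $P_j$ only up to $\Lambda-a$. Given that run, $Y$ is therefore Poisson with mean $y=\min(a,\Lambda)$. The conditional mean of $(Y-1)^+$ is $y-1+e^{-y}\le y^2/2\le a\Lambda/2$. Also $P(Z'=c_j)\le z$, because $c_j\ge1$. Altogether,

$$\mathbf E(Z-c_j)^+\le\varepsilon z+az+\tfrac a2\,\mathbf E\Lambda\le(1+1.2+0.72)\varepsilon z .$$

This proves (6). Multiplying by $r_j$ and summing over messages gives

$$V^\Pi\ge(1-3\varepsilon)V^{\Pi_0}\ge(1-4\varepsilon)V^{OPT}.\qquad\square$$

**Proof of Theorem 6.**

Take $N=1$. Initially $x_v=1/2$ and $y_v=1$ for all $v$, so $U=M/2+19\eta|E|/8$.

Consider a run of an orderly optimal algorithm. Delete the reversed arcs and all arcs with an endpoint outside $S$. The times $\tau_v$ increase along every remaining arc, so the remaining graph is acyclic. At least $F(G)$ arcs were therefore deleted.

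By (3) with $h=1$, the expected number of arcs with an endpoint outside $S$ is at most $3\lambda DM$. Theorem 2 gives $U-V^{OPT}\ge\eta F(G)/8-3\lambda^2M/8$. Together with Theorem 1, this yields

$$\big|U-V^{OPT}-\eta F(G)/8\big|\le3\lambda^2M. \tag{7}$$

Alimonti and Kann (2000) show that, for some $\gamma>0$, it is NP-hard to approximate the minimum size of a vertex cover in a cubic graph within a factor $1\pm\gamma$. Given a cubic graph $\Gamma$, apply the reduction of Karp (1972). Replace each vertex $w$ by an arc $(w^-,w^+)$. Replace each edge $\{w,w'\}$ by the arcs $(w^+,w'^-)$ and $(w'^+,w^-)$. The resulting graph $G$ has $D=4$, and its number $M$ of vertices is twice that of $\Gamma$.

Every directed cycle through an arc leaving $w^+$ also uses $(w^-,w^+)$. Some minimum set of arcs that meets all directed cycles thus consists only of arcs $(w^-,w^+)$. Such a set meets all directed cycles exactly when the corresponding vertices cover $\Gamma$. Therefore $F(G)$ is the minimum size of a vertex cover of $\Gamma$. Since $\Gamma$ is cubic, $F(G)\ge M/4$.

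Suppose that $\widetilde V$ approximates $V^{OPT}$ within a factor $1\pm\varepsilon$. By (1) and (7), with $\lambda=4\eta$,

$$\Big|\frac8\eta(U-\widetilde V)-F(G)\Big|\le\Big(384\eta+\frac{8\varepsilon}\eta\Big)M .$$

Choose a rational constant $\eta\le1/48$, and then a constant $\varepsilon>0$, so that the coefficient of $M$ is at most $\gamma/4$. We obtain $F(G)$ within a factor $1\pm\gamma$. The instance is constructed in polynomial time, and each campaign has one loyal user and four link users. $\square$
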